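# The cost of Tikhonov-type regularization for pseudomonotone problems with inexact data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained equilibrium problems in $\mathbb R^d$ given by an $L$-Lipschitz pseudomonotone operator with a zero in the unit ball. The regularizing term is $\lambda(I+A)$, where $A$ is skew-symmetric and $\|A\|\le K$. The operator may be evaluated to any positive tolerance, but not exactly. We prove that, up to logarithmic factors, $O(d^2(L/\lambda)^p)$ evaluations suffice to solve the regularized problem with residual $\lambda^2/L$, where $p=2\pi/(\pi-2\arctan K)$. For every smaller exponent, there are a fixed dimension and an admissible $A$ for which the bound fails, even for randomized methods.

*Keywords:* Equilibrium problem; Tikhonov-type regularization; Pseudomonotone operator; Lower complexity bound

## 1. Introduction

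Given a closed convex subset $C$ of a real Hilbert space and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem $EP(f,C)$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. Its Tikhonov-type regularization is

$$\text{find }x\in C\text{ such that }f(x,y)+\lambda g(x,y)\ge0\quad\forall y\in C,\tag{1.1}$$

where $\lambda>0$ and $g$ is strongly monotone.

Hung and Muu [9] studied (1.1) in finite dimensions for pseudomonotone $f$. Oliveira, Santos and Silva [13] treated Hilbert spaces and a wider class of regularizers. Under semicontinuity, convexity, growth and coercivity assumptions, they obtained the same conclusions for pseudomonotone $f$ as for monotone $f$, apart from uniqueness. These conclusions do not depend on the choice of $g$.

However, $f+\lambda g$ need not be pseudomonotone, so the usual algorithms do not apply to (1.1). Dinh and Muu [6] approach it through a gap function, under an additional monotonicity-type hypothesis. Dinh, Hung and Muu [5] compute the limit of the regularization process through a bilevel problem instead.

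The original problem is much better understood. For a Lipschitz operator on $\mathbb R^d$ with a Minty solution, Anagnostides, Farina, Sandholm and Zhang [2] solve the variational inequality to accuracy $\varepsilon$ in time polynomial in $d$ and $\log(1/\varepsilon)$. This covers solvable pseudomonotone problems. The lower bounds of Hirsch, Papadimitriou and Vavasis [8], on the other hand, concern general Lipschitz maps.

In this work we determine the exponent of the cost of (1.1) when the data are inexact. We take

$$C=\mathbb R^d,\qquad f(x,y)=\langle F_0(x),y-x\rangle,\qquad g(x,y)=\langle (I+A)x,y-x\rangle.\tag{1.2}$$

Here $F_0$ is pseudomonotone and $L$-Lipschitz, with a zero in the unit ball, and $A$ is skew-symmetric with $\|A\|\le K$. A method may prescribe any positive tolerance for each evaluation of $F_0$. For residual $\lambda^2/L$, we show that the supremum, over all $d$ and $A$, of the exponent of $L/\lambda$ in the optimal number of evaluations is

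$$p(K)=\frac{2\pi}{\pi-2\arctan K}.\tag{1.3}$$

Thus $p=2$ for the classical regularizer, $p=4$ for $K=1$, and $p(K)\sim\pi K$ as $K\to\infty$. In fixed dimension the cost is only logarithmic for the original problem, and also for (1.1) when $F_0$ is monotone. Hence, in this model, neither the parallel between the monotone and pseudomonotone cases in [13] nor the indifference to $g$ has a quantitative counterpart.

Section 2 fixes the model and contains three lemmas. Section 3 proves the upper bound and then the lower bound, which is our main result.

## 2. Preliminaries

**Definition 2.1.** An operator $F:\mathbb R^d\to\mathbb R^d$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. We denote by $\mathcal F_d(\Lambda)$ the class of $\Lambda$-Lipschitz pseudomonotone operators with a zero $x^*$ satisfying $\|x^*\|\le1$.

Put $T=I+A$ and $k=\sqrt{1+K^2}$. Then $\langle Tx,x\rangle=\|x\|^2$ and $\|x\|\le\|Tx\|\le k\|x\|$. With $F=F_0/\lambda$ and $\Lambda=L/\lambda$, problem (1.1)–(1.2) becomes $F(x)+Tx=0$, where $F\in\mathcal F_d(\Lambda)$.

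**Remark 2.1.** These problems satisfy all the hypotheses of [13, Theorems 3.4 and 3.5]. Both bifunctions are continuous, and affine in $y$. The bifunction $g$ is strongly monotone, with $|g(x,y)|\le k\|x\|\|y-x\|$. The coercivity condition holds because $f(x,x^*)\le0$ for all $x$.

**Definition 2.2.** A *query* is a pair $(x,\zeta)$ with $x\in\mathbb R^d$ and $\zeta>0$. An *oracle* for $F$ answers with a vector within distance $\zeta$ of $F(x)$. A method knows $d,A,\Lambda,\varepsilon$ and chooses its queries adaptively, possibly at random. Only queries are counted.

We denote by $\mathcal N(A,\Lambda,\varepsilon)$ the least $n$ for which some method, using at most $n$ queries, returns $x$ with

$$\|F(x)+Tx\|\le\varepsilon$$

with probability at least $2/3$, for every $F\in\mathcal F_d(\Lambda)$ and every oracle for $F$.

The first lemma is a standard use of the ellipsoid method [7].

**Lemma 2.1.** *Let $D$ be a closed ball of radius $r$ in a Euclidean space of dimension at most $d$. Let $G$ be an $L_1$-Lipschitz vector field on $D$, $L_1\ge1$, with a zero $x^+$ within $r/2$ of the center. Assume that*

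$$\langle G(x),x-x^+\rangle\ge\tfrac12\|x-x^+\|^2\quad\forall x\in D.$$

*For $0<\zeta\le r$, a point within $\zeta$ of $x^+$ can be found from $O(d^2\log(2L_1r/\zeta))$ values of $G$, each with error at most $\zeta/(32L_1)$.*

**Proof.** Start the central-cut ellipsoid method from $D$. If the current center $x$ is outside $D$, make a cut that retains $D$. Otherwise obtain an approximation $v$ of $G(x)$, and write $\Delta=\|x-x^+\|$.

If $\|v\|\le\zeta/4$, stop, since $\Delta\le2\|G(x)\|\le\zeta$. If not, then $\Delta\ge\zeta/(8L_1)$, so the error is at most $\Delta/4$. Hence $\langle v,x-x^+\rangle\ge\Delta^2/4$ and $\|v\|\le2L_1\Delta$. The cut with normal $v$ therefore retains the ball of radius $\zeta/(64L_1^2)$ about $x^+$. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$, which gives the bound. □

In the next two lemmas and in Lemma 3.1, we allow $Tx=(I+A)(x-o)$ with an arbitrary center $o$. Define

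$$\Gamma=\{y:\ Ty+sF(y)=0\text{ for some }s\ge0\},\qquad y\preceq y'\iff\langle Ty,y'-y\rangle\ge0.$$

**Lemma 2.2.** *If $F$ is continuous and pseudomonotone, then $\preceq$ is a total order on $\Gamma$.*

**Proof.** Antisymmetry follows from the strong monotonicity of $T$. It suffices to find a greatest element in each nonempty finite $Y\subset\Gamma$: pairs then give totality, and triples give transitivity.

By Brouwer's theorem, there is a convex combination $\bar x=\sum_{y\in Y}\mu_yy$ with $\langle F(\bar x),y-\bar x\rangle\ge0$ for all $y\in Y$. Pseudomonotonicity gives $\langle F(y),y-\bar x\rangle\ge0$, so $y\preceq\bar x$. Moreover,

$$0\le\sum_y\mu_y\langle Ty,\bar x-y\rangle=-\sum_y\mu_y\|y-\bar x\|^2,$$

so $\bar x\in Y$. □

The next proof uses the familiar fact that a fractional power reduces the angle of an accretive operator (see [11]).

**Lemma 2.3.** *Let $\alpha=2/p(K)$. If $x_1,\dots,x_n$ lie within distance $R$ of $o$, and $x_i\preceq x_j$ whenever $i<j$, then*

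$$\sum_{j<n}\langle Tx_j,x_{j+1}-x_j\rangle\le\frac e\alpha R^2n^{1-\alpha}.$$

**Proof.** Assume $o=0$, and put $x_j=0$ for the other integers $j$. Write $(1-z)^\alpha=1-\sum_{m\ge1}w_mz^m$. Then $w_m\ge0$, $w_1=\alpha$ and $\sum w_m=1$. With $\hat x(t)=\sum_jx_je^{\mathrm ijt}$, Parseval's identity gives

$$\sum_j\sum_{m\ge1}w_m\langle Tx_j,x_j-x_{j+m}\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big[(1-e^{\mathrm it})^\alpha\,\hat x(t)^*T\hat x(t)\big]\,dt.$$

The arguments of the two factors are at most $\alpha\pi/2$ and $\arctan K$ in absolute value. These numbers add up to $\pi/2$, so the integral is nonnegative. Separating the terms with $j+m>n$, we obtain

$$\sum_{1\le i<j\le n}w_{j-i}\langle Tx_i,x_j-x_i\rangle\le R^2\sum_{l=0}^{n-1}\sum_{m>l}w_m.$$

The last double sum is the coefficient of $z^{n-1}$ in $(1-z)^{\alpha-2}$. It equals $\prod_{l=1}^{n-1}(1+(1-\alpha)/l)\le en^{1-\alpha}$. All terms on the left are nonnegative, and we keep those with $j=i+1$. □

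## 3. The cost of the regularized problem

The upper bound comes from continuation along $\Gamma$ (see [1] for this class of methods). We first show that the corrector step is covered by Lemma 2.1.

**Lemma 3.1.** *Let $F\in\mathcal F_d(\Lambda)$ with $\Lambda\ge k$. Suppose that $Ty+s_0F(y)=0$, where $0<s_0\le1$ and $\varrho=\|Ty\|>0$. Put $\theta=10^{-3}/\Lambda$ and $r=\theta\varrho/k$. Take a unit vector $u$ with $\|u-Ty/\varrho\|\le\theta$, and define*

$$G(x)=Tx-\frac{\langle Tx,u\rangle}{\langle F(x),u\rangle}F(x)\in u^\perp.$$

*Then $G$ is $25\Lambda$-Lipschitz on $B(y,6r)$, its zeros there belong to $\Gamma$, and the following hold.*

(i) *If $x,x^+\in B(y,2r)$, $G(x^+)=0$ and $\Delta=x-x^+$, then*

$$\langle G(x),\Delta\rangle\ge\|\Delta\|\big(\tfrac12\|\Delta\|-51\Lambda|\langle u,\Delta\rangle|\big).\tag{3.1}$$

(ii) *If $\|x_0-y\|\le\theta r$, then $G$ has exactly one zero in the disc $D=B(x_0,r)\cap(x_0+u^\perp)$. This zero is within $r/9$ of $y$.*

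**Proof.** On $B(y,6r)$, both $Tx$ and $-s_0F(x)$ are $\Lambda$-Lipschitz and lie within $\varrho/100$ of $Ty$. Their inner products with $u$ belong to $[\varrho/2,2\varrho]$. The quotient of these inner products is thus positive, at most $4$, and $(10\Lambda/\varrho)$-Lipschitz. This proves the first assertions.

(i) Put $n^+=Tx^+/\|Tx^+\|$, $b=\langle n^+,\Delta\rangle$ and $\tilde x=x-bn^+\in B(y,6r)$. The vector $\tilde x-x^+$ is orthogonal to both $Tx^+$ and $F(x^+)$. By pseudomonotonicity,

$$\langle G(\tilde x),\tilde x-x^+\rangle\ge\langle T\tilde x,\tilde x-x^+\rangle=\|\Delta\|^2-b^2.$$

Since $\|G(x)-G(\tilde x)\|\le25\Lambda|b|$ and $\|G(x)\|\le25\Lambda\|\Delta\|$, it follows that

$$\langle G(x),\Delta\rangle\ge\|\Delta\|^2-51\Lambda|b|\|\Delta\|.$$

Finally, $\|n^+-u\|\le5\theta$, so $|b|\le|\langle u,\Delta\rangle|+5\theta\|\Delta\|$. This gives (3.1).

(ii) Choose $x^+\in D$ with $\langle G(x^+),x-x^+\rangle\ge0$ for all $x\in D$. The projection of $y$ onto $x_0+u^\perp$ lies in $D$, so $\langle G(x^+),x^+-y\rangle\le0$. Applying (3.1) with the zero $y$, we get $\|x^+-y\|\le102\Lambda\theta r\le r/9$. Thus $x^+$ is in the relative interior of $D$, and $G(x^+)=0$. Uniqueness follows from (3.1). □

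**Theorem 3.1.** *For each $K\ge0$ there is $C_K$ such that, for all $d$, all skew-symmetric $A$ with $\|A\|\le K$, all $\Lambda\ge2$ and all $0<\varepsilon\le1/2$,*

$$\mathcal N(A,\Lambda,\varepsilon)\le C_K\,d^2\Lambda^{p(K)}\log^2(\Lambda/\varepsilon).$$

*The bound is achieved by a deterministic method.*

**Proof.** In this proof $c,C>0$ depend only on $K$. We may assume $\Lambda\ge k$. Put $\zeta=c\varepsilon/\Lambda^2$ with $c$ small, and make all queries with tolerance a sufficiently small multiple of $\zeta/\Lambda$.

*Initialization.* One query shows either that $0$ is an acceptable answer or that $\|F(0)\|\ge\varepsilon/2$. In the second case, put

$$T'x=Tx-\frac\varepsilon4\frac{F(0)}{\|F(0)\|}=(I+A)(x-o),\qquad\|o\|\le\varepsilon/4.$$

The values of $T'$ are known to within the query tolerance. From now on, $\Gamma$, $\preceq$ and $G$ refer to $T'$. In particular $y_0=0\in\Gamma$.

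Every $y\in\Gamma$ satisfies $y\preceq x^*$. Also, $y\preceq y'$ implies $\|y-o\|\le k\|y'-o\|$, because $\|y-o\|^2\le\langle T'y,y'-o\rangle$. Hence

$$\varepsilon/(4k^2)\le\|y-o\|\le2k\qquad\text{if }y\in\Gamma\text{ and }y_0\preceq y.\tag{3.2}$$

The function $\varphi(x)=\|F(x)\|-\|T'x\|$ is $2\Lambda$-Lipschitz. On $\Gamma$ we have $|\varphi|=\|F+T'\|$, and $\varphi>0$ forces the multiplier $s$ to be less than $1$.

Given a $\zeta$-approximation of $y\in\Gamma$, one query determines $\varphi(y)$ to within $\varepsilon/100$. If the estimate is at most $\varepsilon/2$ in absolute value, the approximation is an acceptable answer and we stop. Otherwise $|\varphi(y)|\ge\varepsilon/4$ and we know its sign. We call this *testing* $y$.

*Iteration.* Suppose that $y_0\preceq y_j\in\Gamma$, that $\varphi(y_j)\ge\varepsilon/4$, and that we know a $\zeta$-approximation $\hat y$ of $y_j$. This holds for $j=0$. Use the notation of Lemma 3.1 at $y_j$. By (3.2) and the choice of $\zeta$, we can compute a unit vector $u$ and a number $h$ with

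$$\|u-T'y_j/\varrho\|\le\theta/16,\qquad 4\zeta\le\theta r/4\le h\le\theta r/2.$$

For $0\le\tau\le h$, let $x^+(\tau)$ be the zero given by Lemma 3.1(ii) for $x_0=\hat y+\tau u$. Errors in $F$ and $T'$ produce errors of at most the same order in $G$. By (3.1) and Lemma 2.1, a $\zeta$-approximation of $x^+(\tau)$ costs at most $Cd^2\log(\Lambda/\varepsilon)$ queries.

Test $x^+(h)$. If the sign is positive, put $y_{j+1}=x^+(h)$. Then

$$\langle T'y_j,y_{j+1}-y_j\rangle\ge\varrho\,(h-\zeta-\theta r/16)\ge c\|y_j-o\|^2/\Lambda^2.\tag{3.3}$$

In particular $y_0\preceq y_{j+1}$ by Lemma 2.2, and the iteration continues.

Suppose that the sign is negative. By (3.1), the map $\tau\mapsto x^+(\tau)$ is $102\Lambda$-Lipschitz, and $\|x^+(0)-y_j\|\le102\Lambda\zeta$. Thus $\varphi(x^+(0))\ge\varepsilon/5$. Bisection on $[0,h]$ then stops with an acceptable answer after at most $C\log(\Lambda/\varepsilon)$ tests.

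*Number of iterations.* The points $y_j$ form a chain. Fix $R>0$, and take any $n$ indices $j$ for which $y_{j+1}$ is defined and $R\le\|y_j-o\|<2R$. The corresponding points and their successors form a chain of at most $2n$ points in $B(o,3R)$. Lemma 2.3 and (3.3) give

$$nR^2/\Lambda^2\le CR^2n^{1-2/p(K)},$$

so $n\le C\Lambda^{p(K)}$. By (3.2), at most $C\log(1/\varepsilon)$ dyadic values of $R$ are needed. The bound follows. □

### 3.1. The lower bound

We first construct an ordered curve that nearly attains the exponent in Lemma 2.3. Distributing lacunary scales among finitely many coordinates is the idea behind Kahane's quasi-helices [10] and Assouad's embedding [3]. Our additional coordinate plays the role of a Lévy area, as in rough path lifts [12].

We write $X\asymp Y$ when $X/Y$ is bounded above and below by positive constants.

**Lemma 3.2.** *Let $q=2$ or $2<q<p(K)$. There are a dimension $d_0$, a skew-symmetric $A$ with $\|A\|\le K$, and a curve $y:[0,1]\to\mathbb R^{d_0}$ with $\|y(s)\|\ge1$, such that for $0\le s<s+h\le1$,*

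$$\|y(s+h)-y(s)\|\asymp h^{1/q},\qquad\langle Ty(s),y(s+h)-y(s)\rangle\asymp h^{2/q}.\tag{3.4}$$

**Proof.** Put $\alpha=2/q$, and let $\Delta$ denote the increment from $s$ to $s+h$. We shall choose first $b\in(1,2]$ and then a large integer $D$. Regard $\mathbb C^D$ as a real Euclidean space, and define $z:[0,1]\to\mathbb C^D$ by

$$f_n(s)=b^{-n\alpha/2}e^{\mathrm ib^ns},\qquad z_l=\sum_{n\ge0,\ n\equiv l\ (\mathrm{mod}\ D)}f_n.$$

Summing $|\Delta f_n|\le b^{-n\alpha/2}\min(2,b^nh)$ gives $\|\Delta z\|\le Ch^{\alpha/2}$. For the index $n$ with $1\le b^nh<b$, we have $|\Delta f_n|\ge h^{\alpha/2}/2$. The other terms in the same coordinate contribute at most

$$2h^{\alpha/2}\sum_{l\ge1}\big(b^{-lD\alpha/2}+b^{-lD(1-\alpha/2)}\big).$$

Therefore $\|\Delta z\|\asymp h^{\alpha/2}$ when $D$ is large.

Let $S$ be the identity if $q=2$, and multiplication by $1+\mathrm iK$ otherwise. We claim that some bounded real function $\tau$ satisfies

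$$\Delta\tau+\langle Sz(s),\Delta z\rangle\asymp h^\alpha.\tag{3.5}$$

If $q=2$, take $b=2$ and $\tau(s)=C_0s-\|z(s)\|^2/2$ with $C_0$ large. The left side of (3.5) is then $C_0h-\|\Delta z\|^2/2$.

Now let $2/p(K)<\alpha<1$, and put $\psi(v)=K\sin v+\cos v-1$. Then

$$\langle Sf_n(s),\Delta f_n\rangle=b^{-n\alpha}\psi(b^nh),\qquad|\psi(v)|\le k\min(2,v),$$

and

$$\int_0^\infty\frac{\psi(v)}{v^{1+\alpha}}\,dv=\frac{\Gamma(1-\alpha)}\alpha\Big(K\sin\frac{\pi\alpha}2-\cos\frac{\pi\alpha}2\Big)>0,$$

where $\Gamma(\cdot)$ is Euler's function. The function $t\mapsto e^{-\alpha t}\psi(e^t)$ is continuous and decays exponentially at both ends. Its Riemann sums thus converge to this integral, uniformly over translates of the grid. For $b$ close to $1$ we obtain

$$\sum_{n\in\mathbb Z}b^{-n\alpha}\psi(b^nh)\asymp h^\alpha.$$

The terms with $n<0$ have absolute sum at most $C_0h$ for some $C_0$. Consequently

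$$C_0h+\sum_{n\ge0}\langle Sf_n(s),\Delta f_n\rangle\asymp h^\alpha,\tag{3.6}$$

with constants independent of $D$. Define

$$\tau(s)=C_0s-\sum_{0\le n<n',\ n\equiv n'\ (\mathrm{mod}\ D)}\langle Sf_n(s),f_{n'}(s)\rangle.$$

The left sides of (3.5) and (3.6) differ by the sum, over the same pairs, of

$$\langle Sf_{n'}(s),\Delta f_n\rangle-\langle S\Delta f_n,f_{n'}(s+h)\rangle.$$

Since $\alpha<1$, this sum is at most

$$\frac{2k}{b^{D\alpha/2}-1}\sum_{n\ge0}b^{-n\alpha}\min(2,b^nh)\le\frac{Ch^\alpha}{b^{D\alpha/2}-1}$$

in absolute value, with $C$ independent of $D$. A large $D$ gives (3.5).

Finally, put $v(s)=\sqrt{C_1+2\tau(s)}$, $y=(v,z)$ and $T(v,z)=(v,Sz)$. By (3.5), $|\Delta\tau|\le Ch^{\alpha/2}$. Hence $|\Delta v|/h^{\alpha/2}$ is uniformly small when $C_1$ is large. Since $v(s)\Delta v=\Delta\tau-(\Delta v)^2/2$, we obtain (3.4). □

We next hide a thin tube near this curve, in the spirit of the hidden paths of [8]. The operator will be normal to a nested family of convex sets. Such families were used in [4] to produce a Tikhonov path of infinite length. Here we also need a nearly optimal Lipschitz constant, which comes from smoothing with a kernel whose logarithm is Lipschitz.

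**Theorem 3.2.** *Let $K\ge0$ and $0<q_0<p(K)$. There are a dimension $d$ and a skew-symmetric $A$ with $\|A\|\le K$ such that*

$$\mathcal N(A,\Lambda,1/\Lambda)\ge\Lambda^{q_0}$$

*for all sufficiently large $\Lambda$. This remains true if $F$ has a unique zero and the method is given that zero.*

**Proof.** Choose $q$ as in Lemma 3.2 and $\gamma>0$ with $q/(1+\gamma)>q_0$. Fix an integer $m>1+2q/\gamma$. We work in $\mathbb R^d=\mathbb R^{d_0}\times\mathbb R^{m+1}$, extend $A$ by zero, and denote the second component of $x$ by $w$.

For a large integer $N$, put

$$\delta=N^{-1/q},\qquad r=\delta^{1+\gamma},\qquad y_j=(y(j/N),0),\qquad\ell_j(x)=\langle Ty_j,y_j-x\rangle,$$

where $0\le j\le N$. By (3.4),

$$\|y_j-y_i\|\asymp\delta(j-i)^{1/q},\qquad-\ell_i(y_j)\asymp\|y_j-y_i\|^2\qquad(i<j).\tag{3.7}$$

Let $\xi_0,\dots,\xi_N$ be independent and uniform in $[0,1]^m$, and put $\sigma_j=(1,\xi_j)$. All constants below are independent of $N$ and of the $\sigma_j$.

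*Step 1: an increasing family of convex functions.* Fix $\nu\in(0,1)$ with $\ell_i(y_j)\le-2\nu\|y_j-y_i\|^2$ for $i<j$. Put

$$Q_j(x)=\ell_j(x)+\nu\|x-y_j\|^2,\qquad H_j=\max_{i\le j}Q_i.$$

For $i<j$, expanding $Q_i$ at $y_j$ gives

$$Q_i(x)\le Q_j(x)-\nu\|y_j-y_i\|^2+(k+2)\|y_j-y_i\|\|x-y_j\|.$$

Therefore $H_j(x)\le Q_j(x)+C\|x-y_j\|^2$ everywhere, and $H_j-H_{j-1}\ge c\delta^2$ on $B(y_j,c\delta)$.

Let $\rho$ be the probability density proportional to $\exp(-\sqrt{1+\|x\|^2/\delta^2})$. It satisfies $\|\nabla\rho\|\le\rho/\delta$. Put $\Psi_j=H_j*\rho$. The function $H_j-\nu\|\cdot\|^2$ is convex, $C$-Lipschitz and independent of $w$. Hence

$$2\nu I\le\nabla^2\Psi_j\le(C/\delta)I,\qquad\|\nabla\Psi_j(x)\|\le C(1+\|x\|),\qquad\nabla_w\Psi_j=2\nu w.$$

The difference $E_j=\Psi_j-\Psi_{j-1}$ is the convolution of $\rho$ with a nonnegative function, and $E_j(y_j)\ge c\delta^2$. It follows that

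$$\|\nabla E_j\|\le E_j/\delta,\qquad E_j(x)\ge c\delta^2e^{-\|x-y_j\|/\delta}.\tag{3.8}$$

Let $R$ be a constant, to be fixed in Step 3, with $\|y_j-y_{j-1}\|\le R\delta$ for all $j$. Take a smooth $\chi$ equal to $1$ on $B(0,2)$ and to $0$ outside $B(0,3)$. Define

$$\pi_j(x)=\kappa\delta\,\chi\Big(\frac{x-y_j}{R\delta}\Big)\langle\sigma_j,w\rangle,\qquad\Phi_j=\Psi_j-\pi_j.$$

The derivatives of $\pi_j$ of orders $l=0,1,2$ are bounded by $C_R\kappa\delta^{2-l}$. Both $\pi_{j-1}$ and $\pi_j$ are supported in $B(y_j,4R\delta)$, where $E_j\ge ce^{-4R}\delta^2$. By (3.8), for a sufficiently small $\kappa=\kappa(R)>0$ we have

$$\nu I\le\nabla^2\Phi_j\le\frac C\delta I,\qquad\Phi_j>\Phi_{j-1},\qquad\|\nabla(\Phi_j-\Phi_{j-1})\|\le\frac4\delta(\Phi_j-\Phi_{j-1}).\tag{3.9}$$

We may also require $|\pi_j|\le\delta^2$. Jensen's inequality and the upper bound on $H_j$ then give

$$Q_j(x)-\delta^2\le\Phi_j(x)\le\ell_j(x)+C(\|x-y_j\|^2+\delta^2),\tag{3.10}$$

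with $C$ independent of $R$.

*Step 2: a pseudomonotone operator.* Define $\Phi_t$ for $t\in[0,N]$ by linear interpolation. Put $\Phi_t=\Phi_0+t$ for $t<0$ and $\Phi_t=\Phi_N+t-N$ for $t>N$. For each $x$ there is a unique $t(x)$ with $\Phi_{t(x)}(x)=0$. Set

$$M(x)=(\nabla\Phi_t)(x)\big|_{t=t(x)}.$$

If $\langle M(x),x'-x\rangle\ge0$, convexity gives $\Phi_{t(x)}(x')\ge0$, so $t(x')\le t(x)$. Then $\Phi_{t(x')}(x)\le0$, and convexity gives $\langle M(x'),x-x'\rangle\le0$. Thus $M$ is pseudomonotone.

On $P_0=\{\Phi_0\ge0\}$ we have $M=\nabla\Phi_0$, and on $\{\Phi_N\le0\}$ we have $M=\nabla\Phi_N$. For $1\le j\le N$, on $P_j=\{\Phi_{j-1}\le0\le\Phi_j\}$,

$$M=(1-\mu)\nabla\Phi_{j-1}+\mu\nabla\Phi_j,\qquad\mu=\frac{-\Phi_{j-1}}{\Phi_j-\Phi_{j-1}},\qquad\nabla\mu=\frac{-M}{\Phi_j-\Phi_{j-1}}.$$

The sets $P_1,\dots,P_N$ lie in the bounded set $\{Q_0\le1\}$, where $\|M\|\le C$. By (3.9), the derivative of $M$ on every piece has norm at most $C/\delta$. The formulas agree on the interfaces $\{\Phi_j=0\}$, and each interface meets a line in at most two points. Hence $M$ is $(C/\delta)$-Lipschitz on $\mathbb R^d$.

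By (3.10), the point $x^\circ=y_N+c_1Ty_N$, with $c_1>0$ small, satisfies $\Phi_N(x^\circ)\le-c_2<0$. The only zero of $M$ is therefore the minimizer $x^*$ of $\Phi_N$, and $\|x^*\|\le C$. Since $\Phi_N\ge-C\delta$ on the support of $\pi_N$, the point $x^*$ lies outside this support. It is thus the minimizer of $\Psi_N$, and does not depend on the $\sigma_j$.

*Step 3: the tube.* For $0\le j\le N$, define

$$U_j=\{x\in P_j:\ \|Tx+sM(x)\|\le r\text{ for some }s\ge0\}.$$

Let $V_j$ be the open $r$-neighborhood of $U_j$, and let $U=\bigcup_jU_j$. The set $U_j$ depends only on $\sigma_{j-1}$ and $\sigma_j$ (only on $\sigma_0$ if $j=0$).

Take $x\in U_j$ with multiplier $s$. Convexity gives $\langle M(x),x-x^\circ\rangle\ge c_2$, so

$$\langle Tx,x-x^\circ\rangle+c_2s\le r\|x-x^\circ\|.$$

Hence $\|x\|\le C$ and $s\le s_1$, for a constant $s_1$.

Let $j\le l\le N$. By (3.10), the point $y_l'=y_l+C_1\delta^2Ty_l$ satisfies $\Phi_l(y'_l)\le0$ for a suitable constant $C_1$. Since $t(x)\le l$, we get $\langle M(x),y_l'-x\rangle\le0$, and so $\langle Tx,y_l'-x\rangle\ge-r\|y_l'-x\|$. As $r\le\delta$, this yields

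$$\ell_l(x)=\|x-y_l\|^2+\langle Tx,y_l-x\rangle\ge\tfrac12\|x-y_l\|^2-C\delta^2.\tag{3.11}$$

If $j\ge1$, then $\Phi_{j-1}(x)\le0$, so $\ell_{j-1}(x)\le\delta^2$. By (3.7), this implies $\ell_j(x)\le C\delta^2+C\delta\|x-y_j\|$. Together with (3.11), it gives $\|x-y_j\|\le C_2\delta$. None of the constants in this step so far depends on $R$. We now fix $R\ge C_2$, so that

$$U_j\subset B(y_j,R\delta)\qquad(1\le j\le N).\tag{3.12}$$

Since $H_0=Q_0$ is quadratic, $\Phi_0\le Q_0+C\delta^2$. Also $Q_0(y_l)\le-c$ for $l\ge N/2$. Therefore

$$\operatorname{dist}(y_l,U_0)\ge c\qquad(l\ge N/2).\tag{3.13}$$

We claim that, for every fixed $x$ and every $j\ge1$,

$$\mathbb P(x\in V_j)\le C\delta^{\gamma(m-1)}.\tag{3.14}$$

Indeed, let $x'\in U_j$ satisfy $\|x-x'\|<r$. Its multiplier satisfies $s\ge c$, because $\|Tx'\|\ge1/2$ and $\|M(x')\|\le C$. By (3.12), the cutoffs in $\pi_{j-1}$ and $\pi_j$ have value $1$ and gradient $0$ at $x'$. The second component of $Tx'+sM(x')$ is thus

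$$(1+2\nu s)w'-s\kappa\delta\big((1-\mu)\sigma_{j-1}+\mu\sigma_j\big).$$

Consequently $w$ is within $2r$ of $\beta\,(1,(1-\mu)\xi_{j-1}+\mu\xi_j)$ for some $\beta\ge c\delta$. Writing $w=(w_0,\bar w)$, we see that $w_0>0$ and that the fixed point $\bar w/w_0$ lies within $C\delta^\gamma$ of the segment $[\xi_{j-1},\xi_j]$.

For each fixed $\mu\in[0,1]$, the vector $(1-\mu)\xi_{j-1}+\mu\xi_j$ has density at most $2^m$. A union bound over a $\delta^\gamma$-net of values of $\mu$ proves (3.14).

*Step 4: the hard operators.* For $0\le\eta\le\eta_0$, where $\eta_0>0$ is a small constant, put

$$a(x)=s_1\max\{0,\,1-\operatorname{dist}(x,U)/r\},\qquad F^\eta=(a+\eta)M.$$

The function $a$ is supported in a fixed bounded set, so $F^\eta$ is $(C/r)$-Lipschitz. For $\eta>0$ it is a pointwise positive multiple of $M$. It is then pseudomonotone, with $x^*$ as its only zero.

We claim that, for $\eta>0$,

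$$\|F^\eta(x)+Tx\|\le r\quad\Longrightarrow\quad x\in V_j\text{ for some }j>3N/4.\tag{3.15}$$

If $\Phi_N(x)\ge0$, then $x\in U$ with multiplier $a(x)+\eta=s_1+\eta$, which is impossible. Thus $\Phi_N(x)<0$, and $\ell_N(x)\le Q_N(x)\le\delta^2$. Since $\ell_N(0)\ge1$, we get $c\le\|x\|\le C$.

If $a(x)=0$, the residual would be at least $c-C\eta_0>r$. Hence $x$ is within distance less than $r$ of some $x'\in U_j$. Now $\ell_N(x')\le C\delta$, so (3.11) gives $\|x'-y_N\|\le C\sqrt\delta$. For large $N$, (3.7), (3.12) and (3.13) force $j>3N/4$. This proves (3.15).

*Step 5: counting queries.* The value $M(x)$ depends only on those $\sigma_l$ for which $\|x-y_l\|\le3R\delta$. By (3.7) and (3.12), there is a constant integer $J$ such that these indices satisfy $l\le j+J$ whenever $x\in V_j$ and $j\ge1$. For $x\in V_0$ they satisfy $l<N/2$, by (3.13).

Put $i_l=\lceil N/2\rceil+l(J+1)$. Consider a method making $n\le N/(8(J+1))$ queries, and treat its output as an additional query point $x_{n+1}$. We simulate the method by answering its $l$th query with $a_l(x_l)M(x_l)$. Here $a_l$ is defined like $a$, using only the sets $U_j$ with $j\le i_{l-1}+1$.

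By induction, $x_l$ depends only on the randomness of the method and on $\sigma_0,\dots,\sigma_{i_{l-1}}$. It is therefore independent of $V_j$ for $j\ge i_{l-1}+2$. By (3.14), the probability that $x_l\in V_j$ for some such pair $(l,j)$ is at most

$$CN^2\delta^{\gamma(m-1)}=C\delta^{\gamma(m-1)-2q}.$$

This is less than $1/10$ for large $N$. Outside this event, every simulated answer equals $F^0(x_l)$, and the output lies in no $V_j$ with $j>3N/4$.

The tolerances $\zeta_l$ requested in the simulation are finitely many positive random variables. We can thus choose $\eta\in(0,\eta_0]$ so that, with probability at least $9/10$, $\eta\|M(x_l)\|\le\zeta_l$ for all $l\le n$.

Consider the oracle that answers $(x,\zeta)$ with $F^0(x)$ if $\eta\|M(x)\|\le\zeta$, and with $F^\eta(x)$ otherwise. It is an oracle for $F^\eta$. With probability at least $4/5$, the actual run coincides with the simulation and, by (3.15), its output has residual greater than $r$. The same bound on the failure probability holds for some fixed choice of the $\sigma_j$.

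Finally, choose $C_3\ge1$ such that $\|x^*\|\le C_3$ and $F^\eta$ is $(C_3/r)$-Lipschitz. Given a large $\Lambda$, take $N=\lfloor(\Lambda/C_3)^{q/(1+\gamma)}\rfloor$, so that $r\ge C_3/\Lambda$. The operator $x\mapsto F^\eta(C_3x)/C_3$ belongs to $\mathcal F_d(\Lambda)$. A residual of at most $1/\Lambda$ for it yields a residual of at most $r$ for $F^\eta$. Hence $\mathcal N(A,\Lambda,1/\Lambda)\ge cN\ge\Lambda^{q_0}$. All these operators have the same unique zero, so revealing it gives no information. □

Theorems 3.1 and 3.2 determine the exponent.

**Corollary 3.1.** *For every $K\ge0$ and every $\beta\ge1$,*

$$\sup_{d\ge1}\ \sup_{A=-A^{\mathsf T},\ \|A\|\le K}\ \limsup_{\Lambda\to\infty}\frac{\log\mathcal N(A,\Lambda,\Lambda^{-\beta})}{\log\Lambda}=\frac{2\pi}{\pi-2\arctan K}.$$

**Remark 3.1.** In the same model, the two problems used for comparison in the introduction need only $O_K(d^2\log(\Lambda/\varepsilon))$ queries. If $F$ is monotone, Lemma 2.1 applies to $F+T$ on $B(0,2k)$. For the original pseudomonotone equation, one uses the extragradient cut of [2]. With $x'=x-F(x)/(2\Lambda)$,

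$$\langle F(x'),x-x^*\rangle\ge\|F(x)\|^2/(4\Lambda),\qquad\|F(x')\|\le\tfrac32\|F(x)\|.$$

When $\|F(x)\|\ge\varepsilon/2$, this cut retains a ball of radius $c\varepsilon/\Lambda$ about $x^*$, even with sufficiently small evaluation errors.

**Remark 3.2.** Theorem 3.2 allows arbitrarily small tolerances, chosen adaptively and at no cost, but it needs them to be positive. An exact value of $F^\eta$ outside the tube would reveal the direction of $M$. We claim no lower bound for exact evaluations.

## 4. Conclusion

For unconstrained Lipschitz pseudomonotone problems with inexact evaluations and regularizers $I+A$, the worst-case exponent of the cost of regularization is $p(K)$. It equals $2$ for the classical regularizer and grows without bound with the size of the skew part. The dimension in Theorem 3.2 grows as $q_0$ approaches $p(K)$, and we have not determined the exponent in each fixed dimension.

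## References

[1] E.L. Allgower, K. Georg, Numerical Continuation Methods: An Introduction, Springer, 1990.

[2] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, Bulletin de la Société Mathématique de France 111 (1983) 429–448.

[4] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Mathematical Programming 195 (2022) 553–603.

[5] B.V. Dinh, P.G. Hung, L.D. Muu, Bilevel optimization as a regularization approach to pseudomonotone equilibrium problems, Numerical Functional Analysis and Optimization 35 (2014) 539–563.

[6] B.V. Dinh, L.D. Muu, On penalty and gap function methods for bilevel equilibrium problems, Journal of Applied Mathematics (2011), Article ID 646452.

[7] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

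[8] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, Journal of Complexity 5 (1989) 379–416.

[9] P.G. Hung, L.D. Muu, The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions, Nonlinear Analysis 74 (2011) 6121–6129.

[10] J.-P. Kahane, Hélices et quasi-hélices, in: Mathematical Analysis and Applications, Part B, Academic Press, 1981, pp. 417–433.

[11] T. Kato, Fractional powers of dissipative operators, Journal of the Mathematical Society of Japan 13 (1961) 246–274.

[12] T. Lyons, N. Victoir, An extension theorem to rough paths, Annales de l'Institut Henri Poincaré, Analyse Non Linéaire 24 (2007) 835–847.

[13] P.R. Oliveira, P.S.M. Santos, A.N. Silva, A Tikhonov-type regularization for equilibrium problems in Hilbert spaces, Journal of Mathematical Analysis and Applications 401 (2013) 336–342.
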